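# Minimax Rates for Fair Ensemble Learning with Observable and Counterfactual Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A predictor trained under estimated fairness constraints can be both less accurate and less fair than its population target. For the FADE framework, Mishler and Kennedy (2021) bounded both errors at rate $n^{-1/2}$ for a fixed basis. For a basis of growing dimension $k$, they stated the rate $\sqrt{k/n}$ plus a nuisance term. We determine the optimal rates. With $t$ constraints of tolerance $\epsilon$ and doubly robust nuisance error $h$, a slightly relaxed FADE estimator has excess risk of order $k/n+h^2$ and excess unfairness of order
$$s=\sqrt{\frac{\log(et)}{n}}+h+\min\Big\{\sqrt{\frac kn},\ \frac{k}{n\epsilon}\Big\}.$$
This holds for all $\epsilon\ge0$ at once, without a constraint qualification. Matching lower bounds show that $s$ is a threshold. The minimax excess risk is of order $k/n+h^2$ if the constraints may be violated by a large multiple of $s$, and of order $\min\{1,s/\epsilon\}$ if only a small multiple is allowed. We also obtain optimal rates for the penalized form of FADE.

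## 1 Introduction

Risk scores used in lending, medicine and criminal justice are often required to keep disparities between groups below a stated tolerance. In practice this requirement is imposed on a sample. When the outcome of interest is counterfactual, the sample disparities also depend on estimated nuisance functions. Users therefore need to know how far the trained predictor can exceed the tolerance, and how much accuracy it loses relative to the best fair predictor.

Mishler and Kennedy (2021), henceforth MK, studied these questions for *FAir Double Ensemble learning* (FADE), which fits a linear combination of $k$ basis functions by constrained or penalized least squares. For fixed $k$, their Theorems 1–4 bound the excess risk and the excess unfairness at rate $n^{-1/2}$, provided the product $h(n)$ of the $L_2$ nuisance errors is small enough. For growing $k$, their Remark 7 states the rate $\sqrt{k/n}+\sqrt k\,h(n)$ for the penalized estimator. They give no lower bounds.

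We improve these bounds and show that the new ones are optimal. Our nuisance term $h$ is at most of order $\sqrt k\,h(n)$. It is also at most the product of the $L_4$ nuisance errors, with no dimension factor. Under MK's conditions on a growing basis, the results are as follows.

- Adding a small slack to the empirical constraints gives excess risk $k/n+h^2$, which is at most the square of the earlier rate. The excess unfairness is the quantity $s$ above (Theorem 1). For fixed $t$ and $\epsilon>0$, it remains $n^{-1/2}+h$ for bases as large as $k=\sqrt n$, where the earlier rate is no better than $n^{-1/4}$.
- We find the minimax tradeoff between the two errors up to constant factors, jointly in $n,k,t,\epsilon$ and $h$ (Theorem 2).
- Under a fourth-moment condition, MK's penalized estimator attains the optimal joint rate $n^{-1/2}+k/n+h$. One refitting step lowers its excess risk to $k/n+h^2$ (Theorem 3).

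The upper bounds are nonasymptotic, and they also cover regularized bases with $k\ge n$, a case MK left open.

Section 2 reviews related work. Sections 3 and 4 define and identify the estimands. Section 5 gives the estimators and their guarantees, and Section 6 concludes. All proofs are in the appendices.

## 2 Background and related work

### 2.1 Counterfactual prediction under constraints

The closest successors of FADE work in fixed dimension. Kim and Zubizarreta (2023) estimate fairness-constrained projections of treatment effects, with coefficient error $n^{-1/2}+h(n)$. Kim (2025) derives first-order expansions for counterfactual regression with estimated linear constraints, assuming a regular KKT system. Nabi et al. (2024) give an asymptotic treatment of constrained infinite-dimensional parameters, and Liu, Molinari and Velez (2026) study inference on fairness-accuracy frontiers with selective labels. Our concern is instead the optimal dependence on the dimension, the tolerance and the number of constraints, including in degenerate programs.

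### 2.2 Learning with estimated constraints

Relaxing empirical constraints so that the population optimum stays feasible is a standard device (Woodworth et al., 2017; Agarwal et al., 2018; Donini et al., 2018). So is tightening them to obtain exact feasibility (Rigollet and Tong, 2011). For a linear class, uniform convergence gives errors of order $\sqrt{k/n}$.

Cotter et al. (2019) make constraint generalization independent of model complexity by using a second dataset and randomized classifiers. Oliveira and Thompson (2017) show that convexity localizes the errors of a sample program, under metric regularity or Slater's condition. Our upper bound also uses localization. The additional step is an inequality that bounds the violation in terms of itself and remains useful at $\epsilon=0$.

### 2.3 Fast rates and lower bounds

The rate $k/n$ is optimal for unconstrained linear aggregation (Tsybakov, 2003). Foster and Syrgkanis (2023) obtain squared second-order nuisance terms for orthogonal losses over a known class, and Newey and Robins (2018) study fast remainders for series estimators of functionals. Minimax results for fairness include those of Chzhen and Schreuder (2022) in a Gaussian linear model and Zeng, Cheng and Dobriban (2024) in nonparametric classification. Both concern demographic parity with observable outcomes.

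Our lower bound for the nuisance term adapts the mixture constructions of Robins et al. (2009), Balakrishnan, Kennedy and Wasserman (2023), and Jin and Syrgkanis (2024). To our knowledge, the threshold $s$, and in particular the necessity of its last term, has not appeared before.

## 3 Setup and estimands

We observe $n$ independent copies of $(W,D,Y)$. The covariates $W$ include a binary sensitive feature $A$, and $D$ is a binary decision. The target $\tilde Y\in[0,1]$ is $Y$ in the *observable* setting and the potential outcome $Y^0$ in the *counterfactual* setting. We write $\mathbb P_n$ and $\mathbb P$ for sample and population averages, $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_p$ for the $L_p(\mathbb P)$ norm.

### 3.1 Predictor classes and accuracy

Predictors have the form $b^T\beta$, where the basis $b=b(W)\in\mathbb R^k$ is fixed or trained on separate data. The risk is
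$$R(\beta)=\mathbb E[(b^T\beta-\tilde Y)^2]+\beta^TK\beta,$$
where $K\succeq0$ is an optional known smoothing matrix. MK's theorems concern $K=0$. Put $\Sigma=\mathbb E[bb^T]+K$ and $\theta=\mathbb E[b\tilde Y]$.

**Assumption 1** (Bounded leverage). $\Sigma$ is invertible, and $\sup_w b(w)^T\Sigma^{-1}b(w)\le d$ for some $d\ge1$.

Our bounds involve $d$ rather than $k$. MK's conditions on a growing basis give $d\asymp k$. If $K\ne0$, then $d$ can be much smaller than $k$.

### 3.2 Fairness measures

The disparities are $m_j^T\beta$ for $j=1,\dots,t$, where
$$m_j=\frac{\mathbb E[G_{j0}b]}{\mathbb E[H_{j0}]}-\frac{\mathbb E[G_{j1}b]}{\mathbb E[H_{j1}]}.$$

**Assumption 2** (Fairness functions). The $G_{ja}$ and $H_{ja}$ are known functions of $(W,\tilde Y)$ with values in $[-1,1]$, and $\mathbb E[H_{ja}]\ge\eta>0$. In the counterfactual setting they are affine in $\tilde Y\in[0,1]$.

The affine requirement is no restriction for binary outcomes. Taking $G_{ja}=H_{ja}$ to be indicators gives MK's rate, false positive and false negative disparities. Taking $H_{ja}=1$ and $G_{j1}=0$ gives a general known fairness function.

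### 3.3 Estimands

For $\epsilon,\lambda\in[0,\infty)^t$, the constrained and penalized estimands are
$$\beta^*_\epsilon=\arg\min\{R(\beta):|m_j^T\beta|\le\epsilon_j\text{ for all }j\},\qquad \beta^*_\lambda=\arg\min\Big\{R(\beta)+\sum_j\lambda_j(m_j^T\beta)^2\Big\}.$$
The sensitivity of the constrained problem to its tolerances is
$$u(\epsilon)=\sup_{v>0}\frac{R(\beta^*_\epsilon)-R(\beta^*_{\epsilon+v\mathbf 1})}{v}.$$
Appendix A shows that $u(\epsilon)\le1/\epsilon_{\min}$. Here and below, the subscripts min and max denote the extreme coordinates of a vector, and $1/0=\infty$.

## 4 Identification

Let $\pi=\mathbb P(D=1\mid W)$ and $\mu=\mathbb E[Y\mid W,D=0]$.

**Assumption 3** (Consistency, positivity, ignorability). $Y=Y^0$ when $D=0$; $\pi\le1-\eta$; and $Y^0$ is independent of $D$ given $W$.

Under this assumption $\mu=\mathbb E[Y^0\mid W]$, which identifies $\theta$ and every $m_j$. We treat the observable setting as the case $D\equiv0$.

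## 5 Estimation

The nuisance estimates $\hat\pi$ and $\hat\mu$ come from an independent sample, on which we condition throughout.

**Assumption 4** (Nuisance error). $\hat\pi\in[0,1-\eta]$ and $\hat\mu\in[0,1]$. The product $q=(\hat\pi-\pi)(\hat\mu-\mu)$ satisfies $\min\{\|q\|_2,\sqrt d\,\|q\|_1\}\le h$.

By Cauchy–Schwarz, one may take
$$h=\min\big\{\|\hat\pi-\pi\|_4\|\hat\mu-\mu\|_4,\ \sqrt d\,\|\hat\pi-\pi\|_2\|\hat\mu-\mu\|_2\big\}.$$

Following MK, we use the pseudo-outcome
$$\hat\phi=\frac{1-D}{1-\hat\pi}(Y-\hat\mu)+\hat\mu.$$
In the observable setting $\hat\pi=0$, $\hat\phi=Y$ and $h=0$. Define $\hat\Sigma$, $\hat\theta$ and $\hat m_j$ by replacing $\mathbb E$ with $\mathbb P_n$ and $\tilde Y$ with $\hat\phi$. Let $\hat R(\beta)=\beta^T\hat\Sigma\beta-2\hat\theta^T\beta$.

Fix an error probability $\alpha\in(0,1)$. Unless stated otherwise, the positive constants $c,C,C_0$, and those implicit in $\lesssim$ and $\asymp$, depend only on $\alpha$ and $\eta$.

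### 5.1 Constrained FADE estimators

For a slack vector $\tau\in[0,\infty)^t$, let
$$\hat\beta_{\epsilon,\tau}=\arg\min\{\hat R(\beta):|\hat m_j^T\beta|\le\epsilon_j+\tau_j\text{ for all }j\}.\tag{1}$$
MK's risk-min estimator is the case $\tau=0$.

**Definition 1.** The *excess risk* of $\beta$ is $R(\beta)-R(\beta^*_\epsilon)$. Its *excess unfairness* is $\max_j(|m_j^T\beta|-\epsilon_j)_+$.

As in MK, the excess risk is signed. A bound $v$ on the excess unfairness gives the bound $v(2\epsilon_{\max}+v)$ on their squared version.

**Theorem 1** (Excess risk and unfairness in the constrained setting). *Fix a set $\mathcal E\subseteq[0,\infty)^t$. Let $p=1$ if $\mathcal E$ is totally ordered coordinatewise, and $p=t$ otherwise. Suppose Assumptions 1–4 hold, $d\{p+\log(dt)\}\le cn$, and $h\le c$. Put*
$$\sigma=C_0\Big(\sqrt{\frac{p+\log t}{n}}+h\Big).$$
*With probability at least $1-\alpha$, for all $\epsilon\in\mathcal E$ and all $\tau\in[0,\infty)^t$,*
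$$R(\hat\beta_{\epsilon,\tau})-R(\beta^*_\epsilon)\le C\Big(\frac{pd}{n}+h^2\Big)+\frac{(\sigma-\tau_{\min})_+}{\epsilon_{\min}+\sigma},\tag{2}$$
$$\max_j(|m_j^T\hat\beta_{\epsilon,\tau}|-\epsilon_j)_+\le2\tau_{\max}+C\Big(\sigma+\frac{pd}n+\min\Big\{\sqrt{\frac{pd}n},\frac{pd}{n\epsilon_{\min}}\Big\}\Big).\tag{3}$$
*If $\tau_{\min}\ge\sigma$, then $1/\epsilon_{\min}$ in (3) may be replaced by $u(\epsilon)$.*

The case $p=1$ includes any single tolerance vector. It also includes the whole path of common tolerances, which traces the frontier between risk and maximum disparity.

With $\tau=\sigma\mathbf 1$, the last term of (2) vanishes. In the setting of MK's Theorems 1 and 2, the excess risk is then $O(1/n)$ and the excess unfairness is still $O(n^{-1/2})$, at any fixed confidence level. With $\tau=0$, fixed $t$ and fixed positive tolerances, both errors of MK's own estimator are $O(n^{-1/2}+d/n+h)$.

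**Remark 1** (Zero tolerance). Without slack, (1) can be inconsistent at $\epsilon=0$. Let $b=Y=X$, where $X$ is uniform on $[0,1]$ and independent of $A$, and use the rate disparity. Then $m_1=0$ and $\beta^*_\epsilon=1$. But $\hat m_1\neq0$ almost surely once both groups are observed, so the estimate is $0$ and the excess risk is $1/3$. MK's Theorem 1 therefore needs a nondegeneracy condition at zero tolerance. The relaxed estimator needs none.

### 5.2 The minimax tradeoff

Fix $n,d,t,h$ and a common tolerance $\epsilon_j=\epsilon$. A *problem* consists of a distribution, a basis, $t$ disparities and nuisance estimates that satisfy Assumptions 1–4 with $K=0$ and $\eta=1/8$. A *procedure* knows everything except the distribution. It sees $n$ observations and returns weights $\beta$, possibly at random.

**Definition 2.** A procedure is *$(r,v)$-valid* if, in every problem, with probability at least $9/10$ its excess risk is at most $r$ and its excess unfairness is at most $v$. Let $\mathcal M(v)$ be the infimum of the $r\ge0$ for which an $(r,v)$-valid procedure exists.

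**Theorem 2** (Minimax rates in the constrained setting). *There are absolute constants $c,C>0$ such that the following holds. Suppose $d\ge4$, $d\log(edt)\le cn$, $h\le c$ and $0\le\epsilon\le c$. Let*
$$s=\sqrt{\frac{\log(et)}n}+h+\min\Big\{\sqrt{\frac dn},\frac d{n\epsilon}\Big\}.$$
*Then*
$$\mathcal M(v)\asymp\begin{cases}\min\{1,s/\epsilon\},&0\le v\le cs,\\[2pt] d/n+h^2,&v\ge Cs.\end{cases}$$
*The second rate is attained by (1) with $\tau=\sigma\mathbf 1$. The first is attained, with no excess unfairness, by multiplying that estimator by $\epsilon/(\epsilon+Cs)$. When $h=0$, the lower bounds hold over observable problems alone.*

To interpret the theorem, take $t=1$ and $h=0$. There are three regimes.

| Tolerance | Threshold $s$ | $\mathcal M(v)$ for $v\le cs$ | $\mathcal M(v)$ for $v\ge Cs$ |
|---|---|---|---|
| $\epsilon\le\sqrt{d/n}$ | $\sqrt{d/n}$ | $1$ | $d/n$ |
| $\sqrt{d/n}\le\epsilon\le d/\sqrt n$ | $d/(n\epsilon)$ | $d/(n\epsilon^2)$ | $d/n$ |
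| $\epsilon\ge d/\sqrt n$ | $1/\sqrt n$ | $1/(\epsilon\sqrt n)$ | $d/n$ |

Thus $\sqrt{d/n}$ is the right rate for unfairness only at very tight tolerances. In that regime, insisting on a smaller order of violation makes the worst-case excess risk constant.

### 5.3 Penalized FADE estimators

MK's penalized estimator is
$$\hat\beta_\lambda=\Big(\hat\Sigma+\sum_j\lambda_j\hat m_j\hat m_j^T\Big)^{-1}\hat\theta.$$
In this subsection, the excess risk of $\beta$ is $R(\beta)-R(\beta^*_\lambda)$ and its excess unfairness is $\max_j(|m_j^T\beta|-|m_j^T\beta_\lambda^*|)_+$.

Let $\kappa\ge1$ be an upper bound on $\|b^T\Sigma^{-1}a\|_4^2$ for $a\in\{\theta,m_1,\dots,m_t\}$. When $K=0$, these $t+1$ functions are the projections of the outcome and the fairness functions onto the basis. So $\kappa\asymp1$ if those projections are bounded, as they are for partition bases. The choice $\kappa\asymp\sqrt d$ is always valid, because $\|f\|_4^2\le\|f\|_\infty\|f\|_2$. Put
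$$s_\kappa=\frac\kappa{\sqrt n}+\frac dn+h.$$

**Theorem 3** (Uniform rates in the penalized setting). *Let $\Lambda\subset[0,\infty)^t$ be compact, and let constants also depend on $t$ and $\Lambda$. Suppose Assumptions 1–4 hold, $d\log(ed)\le cn$, and $h\le c$. With probability at least $1-\alpha$, statements (a) and (b) hold for all $\lambda\in\Lambda$.*

*(a) $|R(\hat\beta_\lambda)-R(\beta^*_\lambda)|+\max_j|m_j^T(\hat\beta_\lambda-\beta^*_\lambda)|\lesssim s_\kappa$.*

*(b) Let $\tilde\beta_\lambda$ minimize $\hat R(\beta)$ subject to $|\hat m_j^T\beta|\le|\hat m_j^T\hat\beta_\lambda|+Cs_\kappa$ for all $j$. Then $\tilde\beta_\lambda$ has excess risk $\lesssim d/n+h^2$ and excess unfairness $\lesssim s_\kappa$.*

*(c) Conversely, fix $\lambda\ne0$ and let $d\ge4$. Any procedure that is $(r,v)$-valid over the problems with $\kappa=1$ has*
$$r\gtrsim d/n+h^2,\qquad r+v\gtrsim n^{-1/2}+d/n+h,$$
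*with constants depending on $\lambda$.*

Even with the worst value of $\kappa$, part (a) gives the rate in MK's Remark 7, and part (b) squares that rate for the excess risk.

## 6 Conclusion

Estimating fairness constraints need not slow the rate of linear aggregation, provided the constraints may be violated by an amount of order $s$. Below that level, the optimal excess risk is of the same order as under exact feasibility. One quadratic program, followed if necessary by a rescaling, is optimal in both cases.

The analysis has some limits. Choosing the slack requires an upper bound on $h$, and we have not optimized constants. We do not claim that the dependence on $t$ is sharp for unordered sets of tolerances or for penalties. Finally, we have not analyzed MK's remaining estimator, which minimizes unfairness under a risk constraint.

## Appendix A: Proof preliminaries

The predictors are unchanged by an invertible linear change of basis, with $K$ transformed accordingly. We may therefore assume $\Sigma=I$. Then
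$$\|b\|^2\le d,\qquad \|b^T\beta\|_2\le\|\beta\|,\qquad\|\theta\|\le1,\qquad\|m_j\|\le2/\eta,$$
and $R(\beta)=\|\beta-\theta\|^2+\text{const}$. Hence $\beta^*_\epsilon$ is the projection of $\theta$ onto a closed convex set containing $0$, and $\|\beta_\epsilon^*\|\le1$.

Convexity and $R(0)-R(\beta)\le1$ give
$$R((1-x)\beta)\le R(\beta)+x\qquad(0\le x\le1).\tag{4}$$
Multiplying $\beta^*_{\epsilon+v\mathbf 1}$ by $\epsilon_{\min}/(\epsilon_{\min}+v)$ makes it feasible for $\epsilon$. So (4) gives
$$R(\beta^*_\epsilon)-R(\beta^*_{\epsilon+v\mathbf 1})\le \frac{v}{\epsilon_{\min}+v}\le1,$$
and in particular $u(\epsilon)\le1/\epsilon_{\min}$.

We use two published inequalities.

**Vector concentration** (Bousquet, 2002, applied to linear functionals). Suppose $\|X\|\le M$ and $\mathbb E[(a^TX)^2]\le\varsigma^2$ for all unit vectors $a$. With probability at least $1-e^{-x}$,
$$\|(\mathbb P_n-\mathbb P)X\|\lesssim\sqrt{\mathbb E\|X\|^2/n}+\varsigma\sqrt{x/n}+Mx/n.\tag{5}$$

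**Matrix Bernstein** (Tropp, 2015, Theorem 7.7.1). Let $X_i$ be independent centered symmetric matrices with $\lambda_{\max}(X_i)\le1$ and $\sum_i\mathbb E X_i^2\preceq V$. For $y\ge\|V\|_{\rm op}^{1/2}+1/3$,
$$\mathbb P\Big\{\lambda_{\max}\Big(\sum_iX_i\Big)\ge y\Big\}\le\frac{4\operatorname{tr}V}{\|V\|_{\rm op}}\exp\Big(-\frac{y^2/2}{\|V\|_{\rm op}+y/3}\Big).\tag{6}$$

Write $e_0=\hat\theta-\theta$, and $e_j=\hat m_j-m_j$ for $j\ge1$.

**Lemma 1** (Concentration). *Let $\mathcal B$ be a fixed subset of the unit ball. Suppose that for each integer $l\ge0$ it has a $2^{-l}$-net in the unit ball of size at most $e^{4p(l+1)}$. Under the conditions of Theorem 1, with probability at least $1-\alpha$:*

1. *$\hat\Sigma\succeq\frac34I$;*
2. *$\|e_0\|+\sup_{\beta\in\mathcal B}\|(\hat\Sigma-I)\beta\|\le\delta_0:=C(\sqrt{pd/n}+h)$;*
3. *$\max_{j\ge0}\sup_{\beta\in\mathcal B}|e_j^T\beta|\le\sigma$;*
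4. *$\max_{j\ge0}\|e_j\|\le\delta:=\delta_0+\sigma$.*

*Proof.* Each probabilistic step below is allotted a fixed fraction of $\alpha$.

*Gram matrix.* Apply (6) with $X_i=\mathbb E[bb^T]-b(W_i)b(W_i)^T$, with $y=n/4$, and with $V=nd(\mathbb E[bb^T]+aa^T)$ for any unit vector $a$. We have $nd\le\|V\|_{\rm op}\le2nd$ and $\operatorname{tr}V\le nd(d+1)$. So claim 1 fails with probability at most $4(d+1)e^{-n/(70d)}$, which is small enough by the sample size condition.

*Bias.* Let $F$ be any of the $4t+1$ functions $G_{ja},H_{ja},\tilde Y$, and let $\hat F$ be its value with $\hat\phi$ in place of $\tilde Y$. Then $|\hat F|\lesssim1$. In the observable setting $\hat F=F$. In the counterfactual setting, $\mathbb E[\hat\phi\mid W]-\mu=-q/(1-\hat\pi)$ and the slope of $F$ is at most $2$ in absolute value. Hence $|\mathbb E[\hat F-F\mid W]|\le2|q|/\eta$. For a unit vector $a$,
$$\mathbb E|q\,a^Tb|\le\min\{\|q\|_2,\sqrt d\,\|q\|_1\}\le h,$$
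and also $\|q\|_1\le h$. Therefore
$$|\mathbb E[\hat F-F]|+\|\mathbb E[(\hat F-F)b]\|\lesssim h.\tag{7}$$

*Moments.* Put $\sigma_0=\sqrt{(p+\log t)/n}+h$. Apply (5) to $\hat F$ and $\hat Fb$ with $x\asymp\log(et)$. For $\hat Fb$ we have $M\lesssim\sqrt d$ and $\varsigma\lesssim1$. Using $dx\lesssim n$ and (7), we get, for all $F$ simultaneously,
$$|\mathbb P_n\hat F-\mathbb EF|\lesssim\sigma_0,\qquad\|\mathbb P_n[\hat Fb]-\mathbb E[Fb]\|\lesssim\sqrt{d/n}+\sigma_0.\tag{8}$$
Taking $x\asymp1$ for $F=\tilde Y$ alone gives $\|e_0\|\lesssim\sqrt{d/n}+h$.

*Chaining.* For a fixed $\beta$ and $x\ge1$, (5) shows that each of the following holds with probability at least $1-e^{-x}$:
$$\|(\hat\Sigma-I)\beta\|\lesssim\|\beta\|\Big(\sqrt{\frac{dx}n}+\frac{dx}n\Big),\qquad|(\mathbb P_n-\mathbb P)[\hat Fb^T\beta]|\lesssim\|\beta\|\Big(\sqrt{\frac xn}+\frac{\sqrt d\,x}n\Big).$$
Using nearest net points, write each $\beta\in\mathcal B$ as a telescoping series. Its $l$th term has norm at most $3\cdot2^{-l}$ and takes at most $e^{8p(l+1)}$ values.

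Apply the two bounds to all these values, with $x=Cp(l+1)$ and $x=C(p+\log t)(l+1)$ respectively. For large $C$, the failure probabilities have a sufficiently small sum. Since $d(p+\log t)\le n$ and $\sum_l(l+1)2^{-l}<\infty$, summing over $l$ and using (7) gives
$$\sup_{\mathcal B}\|(\hat\Sigma-I)\beta\|\lesssim\sqrt{pd/n},\qquad\max_F\sup_{\mathcal B}|\mathbb P_n[\hat Fb^T\beta]-\mathbb E[Fb^T\beta]|\lesssim\sigma_0.\tag{9}$$
This proves claim 2.

*Ratios.* For small $c$, (8) gives $\mathbb P_n\hat H_{ja}\ge\eta/2$. Claims 3 and 4 now follow from (8), (9), the bound $\|\mathbb E[Gb]\|\le1$, and the identity
$$\frac{\mathbb P_n[\hat Gb]}{\mathbb P_n\hat H}-\frac{\mathbb E[Gb]}{\mathbb EH}=\frac{\mathbb P_n[\hat Gb]-\mathbb E[Gb]}{\mathbb P_n\hat H}-\frac{\mathbb E[Gb]}{\mathbb EH}\cdot\frac{\mathbb P_n\hat H-\mathbb EH}{\mathbb P_n\hat H}.\qquad\square$$

## Appendix B: Proofs for constrained FADE

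### B.1 Intermediate result

**Lemma 2** (Deterministic bounds). *Suppose the conclusions of Lemma 1 hold and $\beta^*_\epsilon\in\mathcal B$. Let $\iota=(\sigma-\tau_{\min})_+/(\epsilon_{\min}+\sigma)$. Then $\hat\beta_{\epsilon,\tau}$ has excess risk at most $2\delta_0^2+\iota$, and its excess unfairness $v$ satisfies*
$$v\le2\tau_{\max}+3\sigma+8\delta^2+8\min\{\delta,\bar u\delta^2\}$$
*with $\bar u=1/\epsilon_{\min}$. If $\tau_{\min}\ge\sigma$, one may take $\bar u=u(\epsilon)$.*

*Proof.* Write $\beta^*=\beta^*_\epsilon$ and $\hat\beta=\hat\beta_{\epsilon,\tau}$. Put $\beta^\circ=(1-\iota)\beta^*$ and $\Delta=\hat\beta-\beta^\circ$. The vector $\beta^\circ$ is feasible in (1), because
$$|\hat m_j^T\beta^\circ|\le(1-\iota)(\epsilon_j+\sigma)\le\epsilon_j+\tau_{\min}.$$
First-order optimality therefore gives $(\hat\Sigma\hat\beta-\hat\theta)^T\Delta\le0$. Since
$$\hat\Sigma\hat\beta-\hat\theta=\hat\Sigma\Delta+(\beta^\circ-\theta)+(\hat\Sigma-I)\beta^\circ-e_0,$$
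we obtain $(\beta^\circ-\theta)^T\Delta\le\delta_0\|\Delta\|-\frac34\|\Delta\|^2$.

Now $R(\hat\beta)-R(\beta^\circ)=\|\Delta\|^2+2(\beta^\circ-\theta)^T\Delta$, and $R(\beta^\circ)\le R(\beta^*)+\iota$ by (4). Hence
$$R(\hat\beta)-R(\beta^*)\le\iota+2\delta_0\|\Delta\|-\tfrac12\|\Delta\|^2.\tag{10}$$
Maximizing the right side over $\|\Delta\|$ proves the risk bound.

For the second bound, assume $v>0$. The vector $\hat\beta$ satisfies the population constraints with tolerance $\epsilon+v\mathbf 1$. So the left side of (10) is at least $-\min\{1,\bar uv\}$. The right side is at most $\iota+4\delta^2-\frac14\|\Delta\|^2$. Moreover, $\iota\le\min\{1,\bar u\sigma\}$ for either permitted choice of $\bar u$. It follows that
$$\|\Delta\|\le4\delta+2\sqrt{\min\{1,\bar u\sigma\}}+2\sqrt{\min\{1,\bar uv\}}.$$
On the other hand, the empirical constraints give
$$v\le\tau_{\max}+\max_j|e_j^T\hat\beta|\le\tau_{\max}+\sigma+\delta\|\Delta\|.$$
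Put $w=\min\{\delta,\bar u\delta^2\}$. For every $x>0$, the AM–GM inequality gives $2\delta\sqrt{\min\{1,\bar ux\}}\le x/2+2w$. Combining the last three inequalities,
$$v\le\tau_{\max}+\tfrac32\sigma+4\delta^2+4w+\tfrac12v.$$
Rearranging completes the proof. $\square$

### B.2 Proof of Theorem 1

We first check that $\mathcal B=\{\beta^*_\epsilon:\epsilon\in\mathcal E\}$ has the nets required by Lemma 1.

If $\epsilon\le\epsilon'$ coordinatewise, then $\beta^*_\epsilon$ is feasible for $\epsilon'$, and the projection inequality gives
$$\|\beta^*_\epsilon-\beta^*_{\epsilon'}\|^2\le\|\beta^*_\epsilon-\theta\|^2-\|\beta^*_{\epsilon'}-\theta\|^2.$$
The squared distances on the right lie in $[0,1]$. When $\mathcal E$ is totally ordered, cutting $[0,1]$ into $4^l$ equal intervals therefore gives a $2^{-l}$-net of size at most $4^l$.

For general $\mathcal E$, let $\mathcal V=\operatorname{span}(\theta,m_1,\dots,m_t)$. Projecting onto $\mathcal V$ preserves all disparities and does not increase the risk. So $\mathcal B$ lies in the unit ball of $\mathcal V$, which has a $2^{-l}$-net of size at most $(3\cdot2^l)^{t+1}\le e^{4t(l+1)}$.

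Lemmas 1 and 2 now give (2). For (3), note that $\sigma\lesssim1$ and $\delta\lesssim\sqrt{pd/n}+\sigma$. Hence $\delta^2\lesssim pd/n+\sigma$. Considering which of $\sigma$ and $\sqrt{pd/n}$ is larger, we also get
$$\min\{\delta,\bar u\delta^2\}\lesssim\sigma+\min\{\sqrt{pd/n},\ \bar u\,pd/n\}.\qquad\square$$

### B.3 A family of problems for the lower bounds

Let $N=\lfloor d/4\rfloor$ and $W=(A,X,T,O)$, where $X=(J,\xi,\xi')$. All coordinates are independent:

- $A,T_1,\dots,T_t$ are fair bits;
- $J$ is uniform on $\{1,\dots,N\}$, and $\xi,\xi'$ are uniform signs;
- $O$ is uniform on $[0,1]$.

The basis consists of the indicators of the $4N$ values of $X$. Its leverage is $4N\le d$, and it spans all functions $f(X)$. We write $\langle\cdot,\cdot\rangle$ for the $L_2$ inner product. The disparities measure equal opportunity within subgroups:
$$U_j(f)=\mathbb E[f\mid A=1,T_j=1,\tilde Y=1]-\mathbb E[f\mid A=0,T_j=1,\tilde Y=1].$$

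The outcome $\tilde Y$ is binary, with regression function
$$\mu=\tfrac12+\vartheta(X)+\tfrac14(2A-1)g(X,T),\tag{11}$$
where $|\vartheta|\le1/8$, $|g|\le1/2$, $\mathbb E\vartheta=0$ and $\mathbb E[g\mid T]=0$. Then $\mu\in[1/4,3/4]$, each conditioning event has probability $1/8$, and
$$R(f)=\|f-\tfrac12-\vartheta\|_2^2+\text{const},\qquad U_j(f)=\mathbb E[fg\mid T_j=1].$$
All choices of $\vartheta$ and $g$ below satisfy these restrictions when $c$ is small.

Call $f$ *good for $\mu$* if, under (11), it has excess risk at most $r$ and excess unfairness at most $v$. Put
$$\nu_0=\max\Big\{h,\frac1{3\sqrt n}\Big\},\qquad\nu_1=\sqrt{\frac{\log(1+t)}n},\qquad\gamma=\sqrt{\frac N{200n}}.$$
For $\omega\in\{\pm1\}^N$, let $w_\omega=\omega_J\xi'$. This function has norm one and is orthogonal to $1$ and $\xi$.

**Lemma 3** (Indistinguishable problems). *Suppose an $(r,v)$-valid procedure exists. Let all regression functions below have the form (11).*

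*(i) If $\|\mu'-\mu\|_\infty\le\nu_0$, then some $f$ is good for both $\mu$ and $\mu'$.*

*(ii) Suppose $\mu$ does not depend on $T$, and let $\mu_j=\mu+\nu_1(2A-1)(2T_j-1)\xi/4$. Then some $f$ is good for $\mu$ and for at least one $\mu_j$.*

*(iii) Suppose $N\ge24$ and $\|\mu_\omega-\mu\|_\infty\le\gamma$ for all $\omega$. Let $z$ be a measurable map from predictors to functions of $X$. Then there are $\omega$ and $f$ such that $f$ is good for $\mu_\omega$ and $\langle z(f),w_\omega\rangle\le\|z(f)\|_2/2$.*

*Proof.* We take $D\equiv0$, $\hat\pi=0$ and $\hat\mu=1/2$ unless stated otherwise. The laws of one observation under $\mu'$ and $\mu$ then satisfy
$$\mathrm{KL}\le\chi^2=\mathbb E\frac{(\mu'-\mu)^2}{\mu(1-\mu)}\le\frac{16}3\|\mu'-\mu\|_\infty^2.\tag{12}$$
For (i) and (ii), it suffices to show that the two relevant sample laws are at total variation distance less than $4/5$. Two sets of outputs that have probability at least $9/10$ under the respective laws must then intersect.

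(i) If $\nu_0=1/(3\sqrt n)$, then (12) and Pinsker's inequality bound the distance by $\sqrt{8/27}$.

Otherwise $\nu_0=h$. Put $a=\sqrt h\le1/8$, and fix $\hat\pi=1/2$, $\hat\mu=\mu$ and $Y^1=0$. The baseline problem has $\pi=1/2$ and regression $\mu$.

To define the alternatives, cut $[0,1]$ into $10n^2$ equal intervals. On each interval, let $\psi(O)$ equal an independent random sign on the left half and the opposite sign on the right half. Set
$$\pi_\psi=\frac{1-a\psi}2,\qquad\mu_\psi=\mu+(\mu'-\mu)\Big(1-\frac\psi a\Big).$$
Then $|\mu_\psi-\mu|\le2a\le1/4$ and $|q|\le h$, so each realization of $\psi$ defines a problem. Averaging $\mu_\psi$ over $O$ gives $\mu'$. Each alternative therefore has the same risk and disparities as $\mu'$.

Since $\psi^2=1$,
$$\mathbb P(D=0,Y=1\mid W)=\frac\mu2+\frac\psi2\Big\{a\mu+(\mu'-\mu)\Big(a-\frac1a\Big)\Big\}.$$
Thus every conditional probability of $(D,Y)$ equals its baseline value plus $\psi(O)$ times a fixed function of $(A,X,T)$. If $O_1,\dots,O_n$ fall in distinct intervals, the signs $\psi(O_i)$ are independent and centered. On that event the mixture of the alternatives coincides with the baseline. The event has probability at least $9/10$, so the distance is at most $1/10$.

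(ii) Let $L_j$ be the likelihood ratio of one observation under $\mu_j$ to one under $\mu$. Then $\mathbb E[L_iL_j]=1$ for $i\ne j$, and $\mathbb E[L_j^2]\le1+\nu_1^2/3$. So the uniform mixture of the $t$ sample laws has $\chi^2$ divergence from the baseline at most
$$\frac{e^{n\nu_1^2/3}-1}t=\frac{(1+t)^{1/3}-1}t\le\frac13.$$
The total variation distance is therefore below $0.3$.

(iii) Draw $\omega$ uniformly. Let $P$ be the joint law of $\omega$ and the output $f$ when the data follow $\mu_\omega$. Let $P_0$ be their joint law when the data follow $\mu$. By (12), $\mathrm{KL}(P\|P_0)\le0.03N$.

Let $E=\{\langle z,w_\omega\rangle>\|z\|_2/2\}$, where $z=z(f)$. We have $\langle z,w_\omega\rangle=\sum_i\omega_ic_i$, where $c_i=\mathbb E[z\xi'1\{J=i\}]$. By Cauchy–Schwarz, $\sum_ic_i^2\le\|z\|_2^2/N$. Under $P_0$, $\omega$ is independent of $z$, so Hoeffding's inequality gives $P_0(E)\le e^{-N/8}$. By data processing,
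$$P(E)\le\frac{\mathrm{KL}(P\|P_0)+\log2}{N/8}<\frac12.$$
Hence the complement of $E$ meets the event that $f$ is good for $\mu_\omega$. $\square$

### B.4 Proof of Theorem 2

*Upper bounds.* Apply Theorem 1 with $p=1$, $\alpha=1/10$ and $\tau=\sigma\mathbf 1$. Since $d/n\le s$, the estimator has excess risk $\lesssim d/n+h^2$ and excess unfairness at most $Cs$.

Multiplying it by $\epsilon/(\epsilon+Cs)$ removes the excess unfairness. By (4), this adds at most $Cs/(\epsilon+Cs)$ to the risk. Since $d/n+h^2\le s\lesssim\min\{1,s/\epsilon\}$, both upper bounds follow.

For the lower bounds, suppose an $(r,v)$-valid procedure exists.

*Step 1: a bound for every $v$.* Take $g=0$, so that all disparities vanish. Lemma 3(i) with $\vartheta\in\{0,\nu_0\xi\}$ gives $r\ge\nu_0^2/4$.

If $N\ge24$, apply Lemma 3(iii) with $\mu=1/2$, $\mu_\omega=1/2+\gamma w_\omega$ and $z=f-1/2$. This gives
$$r\ge\|z-\gamma w_\omega\|_2^2\ge\|z\|_2^2-\gamma\|z\|_2+\gamma^2\ge\tfrac34\gamma^2.$$
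If $N<24$, then $\nu_0^2\gtrsim d/n$. In both cases $r\gtrsim d/n+h^2$.

*Step 2: the first two terms of $s$.* Take $\vartheta=\xi/8$ and the baseline $g=16\epsilon\xi$. For $\nu=\nu_0$, use Lemma 3(i) with the alternative $g=(16\epsilon+\nu)\xi$. For $\nu=\nu_1$, use Lemma 3(ii).

Either way, there is an $f$ that is good for the baseline and for an alternative. Under that alternative, one of its disparities equals $(16\epsilon+\nu)y$, where $y=\langle f,\xi\rangle$. If $v\le\nu/32$, it follows that
$$y\le\frac{\epsilon+v}{16\epsilon+\nu}\le\frac1{16}-\frac{\nu}{32(16\epsilon+\nu)}.$$
The predictor $1/2+\xi/16$ is feasible at the baseline. Hence
$$r\ge\Big(\frac18-y\Big)^2-\frac1{256}\ge\frac{\nu}{256(16\epsilon+\nu)}\gtrsim\min\{1,\nu/\epsilon\}.$$

*Step 3: the last term of $s$.* In this construction, the optimal predictor reduces its disparity partly by moving along a direction $w_\omega$ that cannot be learned from the sample.

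Suppose $N\ge24$. Put $\rho=16\epsilon+\gamma$, and take $\vartheta=\xi/8$ and $g_\omega=\rho\xi+\gamma w_\omega$. These regressions are within $\gamma$ of the one with $g=\rho\xi$. Write
$$B=\rho/8-\epsilon\ge\rho/16,\qquad x=\gamma^2/\rho^2\le1.$$
For a predictor $f$, let $\zeta=1/2+\xi/8-f$. Its risk is $\|\zeta\|_2^2$ plus a constant, and each of its disparities is $\rho/8-\langle\zeta,g_\omega\rangle$. The choice $\zeta=Bg_\omega/(\rho^2+\gamma^2)$ is feasible. So the optimal value of $\|\zeta\|_2^2$ is at most $B^2/\{\rho^2(1+x)\}$.

Apply Lemma 3(iii) with $z=\zeta-\langle\zeta,\xi\rangle\xi$. For the resulting $\omega$ and $f$,
$$B-v\le\langle\zeta,g_\omega\rangle\le\rho\langle\zeta,\xi\rangle+\frac\gamma2\|z\|_2\le\rho\sqrt{1+x/4}\;\|\zeta\|_2.$$
Let $\nu_2=\gamma^2/\rho$. If $v\le\nu_2/160$, then $v\le xB/10$, and so
$$r\ge\frac{B^2}{\rho^2}\Big(\frac{1-x/5}{1+x/4}-\frac1{1+x}\Big)\ge\frac1{256}\cdot\frac x8\gtrsim\min\{1,\nu_2/\epsilon\}.$$
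The last inequality follows by considering $\epsilon\le\gamma$ and $\epsilon>\gamma$ separately.

*Step 4: combining the bounds.* We have $\nu_2\asymp\min\{\sqrt{d/n},d/(n\epsilon)\}$. Thus $s\asymp\max\{\nu_0,\nu_1,\nu_2\}$, and $\nu_2$ can be omitted from the maximum when $N<24$. Applying Step 2 or Step 3 to the largest term shows that $r\gtrsim\min\{1,s/\epsilon\}$ whenever $v\le cs$. $\square$

## Appendix C: Proofs for penalized FADE

### C.1 Proof of Theorem 3(a)

Apply Lemma 1 with error probability $\alpha/2$, with $p=t$, and with $\mathcal B$ the unit ball of $\mathcal V$. Then $\sigma\lesssim n^{-1/2}+h$ and $\delta\lesssim\sqrt{d/n}+h\lesssim1$.

For $a,a'\in\{\theta,m_1,\dots,m_t\}$, the variable $a^T(\hat\Sigma-I)a'$ is centered and has variance at most $\kappa^2/n$. By Chebyshev's inequality, all these variables are $O(\kappa/\sqrt n)$ with probability at least $1-\alpha/2$. We work on the intersection of the two events, which does not depend on $\lambda$.

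Let $Q=I+\sum_j\lambda_jm_jm_j^T$ and $\hat Q=\hat\Sigma+\sum_j\lambda_j\hat m_j\hat m_j^T$. Their difference is
$$E=\hat Q-Q=(\hat\Sigma-I)+\sum_j\lambda_j(e_jm_j^T+m_je_j^T+e_je_j^T).$$
Let $\mathcal A=\{Q^{-1}\theta,Q^{-1}m_1,\dots,Q^{-1}m_t\}$. Each $a\in\mathcal A$ has $\|a\|\lesssim1$ and satisfies $a=Qa-\sum_j\lambda_j(m_j^Ta)m_j$. It is therefore a linear combination of $\theta,m_1,\dots,m_t$ with bounded coefficients. Hence, for $a,a'\in\mathcal A$,
$$\|Ea\|\lesssim\delta,\qquad|a^TEa'|+|a^Te_0|\lesssim\kappa/\sqrt n+h.\tag{13}$$

Put $\beta^*=\beta^*_\lambda=Q^{-1}\theta$ and $\Delta=\hat\beta_\lambda-\beta^*$. Then $\hat Q\Delta=e_0-E\beta^*$. Since $\hat Q\succeq\frac34I$, this gives $\|\Delta\|\lesssim\delta$. Taking $a=Q^{-1}m_j$ and using (13),
$$|m_j^T\Delta|=|a^TQ\Delta|=|a^Te_0-a^TE\beta^*-(Ea)^T\Delta|\lesssim\kappa/\sqrt n+h+\delta^2\lesssim s_\kappa.$$
Finally, $\theta-\beta^*=\sum_j\lambda_j(m_j^T\beta^*)m_j$. So for every $\beta$,
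$$R(\beta)-R(\beta^*)=\|\beta-\beta^*\|^2-2\sum_j\lambda_j(m_j^T\beta^*)\,m_j^T(\beta-\beta^*).\tag{14}$$
At $\beta=\hat\beta_\lambda$, the right side is $O(s_\kappa)$ in absolute value. $\square$

### C.2 Proof of Theorem 3(b)

Continue on the same event, and set $\epsilon_j=|m_j^T\beta^*|$. By (14), every $\beta$ that is feasible for $\epsilon+v\mathbf 1$ satisfies
$$R(\beta)-R(\beta^*)\ge-2v\sum_j\lambda_j\epsilon_j.$$
Hence $\beta^*=\beta^*_\epsilon$ and $u(\epsilon)\lesssim1$. Also,
$$|\hat m_j^T\hat\beta_\lambda-m_j^T\beta^*|\le|m_j^T\Delta|+|e_j^T\beta^*|+\|e_j\|\|\Delta\|\lesssim s_\kappa.$$
If the constant in the definition of $\tilde\beta_\lambda$ is large enough, then $\tilde\beta_\lambda=\hat\beta_{\epsilon,\tau}$ for a vector $\tau$ with $\sigma\le\tau_j\lesssim s_\kappa$. Lemma 2 is deterministic, so it applies to this data-dependent $\tau$. With $\bar u=u(\epsilon)$, it gives both claims. $\square$

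### C.3 Proof of Theorem 3(c)

In the problems of Appendix B.3, the projections that define $\kappa$ are $1/2+\vartheta$ and $\mathbb E[g\mid X,T_j=1]$. They are bounded by one, so $\kappa=1$ is valid. Lemma 3 holds unchanged with the penalized definitions of the two errors. Step 1 of Appendix B.4 also applies, because all disparities vanish there. This gives $r\gtrsim d/n+h^2$.

Now take $g=\xi/2$ and $\vartheta=x\xi$. Each disparity of $f$ equals $y/2$, where $y=\langle f,\xi\rangle$. The penalized optimum is $1/2+ax\xi$, where $a=(1+\sum_j\lambda_j/4)^{-1}\in(0,1)$.

By Lemma 3(i), some $f$ is good for both $x=1/8-\nu_0$ and $x=1/8$. The first property gives $y\le a/8-a\nu_0+2v$. The second then gives
$$r\ge\Big(\frac18-y\Big)^2-\Big(\frac{1-a}8\Big)^2\ge\frac{1-a}4\Big(\frac a8-y\Big)\ge\frac{1-a}4(a\nu_0-2v).$$
Thus $r+v\gtrsim\nu_0\asymp n^{-1/2}+h$. Together with $r\gtrsim d/n$, this completes the proof. $\square$
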